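# On the Generalization Gap in Reparameterizable Reinforcement Learning without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained on a fixed set of random seeds can overfit them. Existing bounds on the resulting gap grow with the number of decisions per episode, or with the Lipschitz constants of the environment and the policy. We show that neither dependence is needed when the controlled state is a discretized diffusion of fixed duration and the actions are discrete. The drift, the running reward and the policy may all be discontinuous, and each of the $T$ steps may use its own network, of VC-type dimension $V$. With $n$ frozen seeds, the gap is still $O\big((V\log n/n)^{1/2-\kappa}\big)$ for every $\kappa>0$, uniformly over policies and over $T$. The total number of parameters may therefore exceed $n$ by an arbitrary factor, with no constraint on their norm. For continuous actions with one-step Lipschitz constant $\nu$, an additive term of order nearly $(\nu-1)^{1/3}$ replaces the known factor $\nu^T$. The exponent $1/2$ is optimal, and the conclusion fails without noise. The proof extends regularization by noise to drifts that are chosen after the noise has been seen.

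## 1. Introduction

Reinforcement learning (RL) agents are often trained on a finite collection of game levels, simulator seeds or market scenarios. They can do much better on this collection than on new draws from the same source (Zhang et al., 2018; Cobbe et al., 2019; Reppen & Soner, 2023). We would like to know which features of a problem keep this gap small.

Wang et al. (2019) studied the question in **reparameterizable RL**, where an episode is a deterministic function of the policy and of random variables drawn in advance. Their answer is smoothness. If one closed-loop step is $\nu$-Lipschitz with $\nu>1$, their bound scales as $\nu^T\sqrt{m/n}$ for $m$ parameters and $n$ episodes of length $T$. They point to two difficulties that this leaves open: a recursion through $\arg\max$ is not smooth, and $m$ may be far larger than $n$. Their simulations also suggest that smoothness is not the whole explanation. Changing the policy temperature by six orders of magnitude moves the measured gap only from about $0.47$ to $0.55$.

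Our key observation is that the roughness of the noise can replace the smoothness of the model, even when the noise is frozen and known to the optimizer. This removes both difficulties for controlled diffusions.

**Related Work.** Policy search on frozen randomness goes back to Kearns et al. (1999) and Ng & Jordan (2000). For discrete actions, counting behaviors gives a gap of $\tilde O(\sqrt{VT/n})$. The factor $T$ is necessary for general iterated classes (Joshi et al., 2025; Hanneke et al., 2026). Bartlett & Tewari (2006) show that bounded pseudo-dimension alone does not ensure uniform convergence.

In stochastic control, Han & E (2016) train one network per time step. Reppen & Soner (2023) show that sufficiently large networks learn to anticipate the training noise, and they bound the gap by the Rademacher complexity of the whole return. This is the quantity we estimate. Other guarantees concern mean-field networks (Baros et al., 2025) or norm-bounded residual networks whose weights vary slowly with depth (Marion, 2023). Fathollah Pour & Ashtiani (2023) show that noise helps recurrent networks, but their loss is averaged over that noise.

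Davie (2007) proved that, for a fixed bounded measurable drift, almost every Brownian path gives a unique solution of the corresponding differential equation. Later work treats flows and Euler schemes (Mohammed et al., 2015; Shaposhnikov, 2016; Dareiotis et al., 2023). The exceptional paths depend on the drift, so these results do not apply to a trained policy. Catellier & Gubinelli (2016) can handle random drifts, under conditions on their spatial regularity.

**Our Contributions:**

- A nearly optimal generalization bound for discontinuous policies and environments that does not depend on the number of decisions. It involves only the capacity of a single step.
- A form of Davie's estimate for drifts fitted to the noise. It shows that a few randomly chosen decision rules predict the outcome of most training episodes.
- Lower bounds showing that the rate is essentially optimal, and that the noise and the remaining regularity conditions are needed.

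## 2. Notation and Formulation

An episode has $T$ steps of length $h=1/T$. The controlled state is $s_k\in\mathbb R^d$. The environment also has exogenous variables $z_0,\dots,z_T$, with values in any measurable space and with any joint law together with $s_0$. They may contain the time, the layout of a level, sensor noise, or the Gumbel variables with which a stochastic policy samples its action. A policy is a sequence of decision rules $\pi=(\pi_0,\dots,\pi_{T-1})$.

> **Algorithm 1: Reparameterized diffusion**
>
> Draw $(s_0,z_0,\dots,z_T)$. Independently draw i.i.d. $\xi_0,\dots,\xi_{T-1}\sim N(0,I_d)$.
>
> For $k=0,\dots,T-1$, set $a_k=\pi_k(s_k,z_k)$ and
> $$s_{k+1}=s_k+h\,b(s_k,z_k,a_k)+\sigma\sqrt h\,\xi_k .$$
> Return $R(\pi)=h\sum_{k<T}r(s_k,z_k,a_k)+g(s_T,z_T)$.

The duration is normalized to one, so a larger $T$ means more frequent decisions. Any other fixed duration, and any discounting, can be absorbed into $b,\sigma,r,g$.

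Training uses $n$ independent seeds $(s_0^i,z^i,\xi^i)$, and the same seeds are replayed for every policy. Let $R_i(\pi)$ be the return on seed $i$. Let $R'(\pi)$ be the return in a test environment with drift $b'$. The generalization gap splits as

$$
\Big|\frac1n\sum_iR_i(\pi)-\mathbb ER'(\pi)\Big|\le
\underbrace{\Big|\frac1n\sum_iR_i(\pi)-\mathbb ER(\pi)\Big|}_{\text{intrinsic}}
+\underbrace{\big|\mathbb ER(\pi)-\mathbb ER'(\pi)\big|}_{\text{external}}. \tag{1}
$$

## 3. Why Is Frozen Noise Difficult?

Gaussian noise smooths the expected return. The training return involves no such averaging, because the optimizer sees every $\xi_k^i$ before it chooses $\pi$.

When $T\gg n$, the optimizer has enough freedom to set the low-order digits of all $n$ states at once (Theorem 2(c)). A discontinuous policy or environment can react to those digits. We must show that this microscopic control cannot be amplified into control of the return. A union bound over policies cannot do this, since it costs a factor $\sqrt T$.

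## 4. Main Result

**Assumption 1.** The functions $b,r,g$ are measurable and bounded by $M$, and $g$ is $M$-Lipschitz in $s$. The actions carry a metric $\rho\le1$, for which $b$ and $r$ are $2M$-Lipschitz in $a$.

The last condition is automatic for the discrete metric. No continuity of $b$ or $r$ in $(s,z)$ is required.

**Assumption 2.** We have $\Pi\subseteq\Pi_0\times\dots\times\Pi_{T-1}$, and there is $V\ge1$ with the following property. For every $k$, every probability measure $\mu$ on pairs $(s,z)$ and every $\alpha\in(0,1]$, the class $\Pi_k$ contains an $\alpha$-net of size at most $(2/\alpha)^V$ for the distance $\int\rho(p,p')\,d\mu$.

We take each $\Pi_k$ to be countable, to avoid questions of measurability. Standard packing bounds (Haussler, 1995) give $V=O(v)$ for two actions and VC dimension $v$, or for a bounded scalar action and pseudo-dimension $v$. For $A$ actions and Natarajan dimension $v$, one has $V=O(v\log A)$. A scalar ReLU network with $m$ weights and depth $D$ has $v=O(mD\log m)$, whatever the size of its weights (Bartlett et al., 2019).

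**Assumption 3.** One of the following holds.

- **(D)** The metric $\rho$ is discrete. Put $\varepsilon=\sqrt{V\log(2n)/n}$.
- **(C)** The maps $s\mapsto(b,r)(s,z,p(s,z))$, for $p\in\Pi_k$, are all $L$-Lipschitz, where $L\ge1$. Put $\varepsilon=\sqrt{V\log(2n)/n}+(L/T)^{1/3}$.

**Theorem 1.** *Let $\sigma>0$ and $\kappa\in(0,1)$. There is a constant $C=C(d,M,\sigma,\kappa)$ such that the following holds for all $T$, $n$ and $V$. Under Assumptions 1–3, if $|b'-b|\le\zeta$, then with probability at least $1-\delta$, for all $\pi\in\Pi$,*

$$
\Big|\frac1n\sum_iR_i(\pi)-\mathbb ER'(\pi)\Big|
\le C\varepsilon^{1-\kappa}+C\sqrt{\frac{\log(2/\delta)}n}+\frac{2M\zeta}\sigma .
$$

In case (D), training $T$ separate networks through the dynamics therefore needs nearly the same order of data as training one of them by supervised learning. Policies that share one network across steps are a special case. The dimension $d$ counts only the controlled state. The dimensions of the level and of the observation enter only through $V$.

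In case (C), one step is $\nu$-Lipschitz with $\nu=1+L/T$. The factor $\nu^T$ stays bounded only if $L=O(1)$. Theorem 1 needs only $L=o(T)$.

## 5. Bounding Intrinsic Generalization Error

Condition on all $(s_0^i,z^i)$. Divide the state by $\sigma$, and append a coordinate with drift $r$ and its own auxiliary noise. Each episode then embeds in continuous time as

$$
X_t=W_t+\psi_t,\qquad \psi_0=0,\qquad \dot\psi_t=f_k(X_{kh})\quad\text{for }t\in[kh,(k+1)h).
$$

Here $W^1,\dots,W^n$ are independent Brownian motions with fixed starting points. The closed-loop drift $f_k=f_k^i$ is determined by $\pi_k$ and $z_k^i$. Given $W^i$, the return is a Lipschitz function of $X_1^i$, because the running reward is the last coordinate of $X_1^i-W_1^i$.

From now on $d$ denotes the enlarged dimension and $M\ge1$ bounds $|f_k|$. Constants $C$ depend only on the original $d,M,\sigma,\kappa$. We round $\varepsilon$ up to a power of two. We may assume that it is smaller than any prescribed such constant, since otherwise the intrinsic bound is trivial. Put

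$$q=\log_2(1/\varepsilon),\qquad K=C_0q,$$

where $C_0$ is a sufficiently large constant.

Let $\eta_1,\dots,\eta_n$ be independent Rademacher signs. Throughout, **$\pi$ is an arbitrary measurable function of $(W^1,\dots,W^n,\eta)$**. We usually omit the episode index. The symbols $\bar{\mathbb E}$ and $\bar{\mathbb P}$ include a uniform average over it.

### 5.1. Removing the Fine Scales

Let $P_t$ be the heat semigroup, and let $\mathcal I$ be the set of dyadic subintervals of $[0,1]$ of length at least $\varepsilon^6$. These have at most $7q$ different lengths. For a path $e$, write $e(I)$ for its increment over $I$, and define

$$[e]_a=\sum_{I\in\mathcal I}\big(|e(I)|-a\sqrt{|I|}\big)_+ .$$

This measures how far $e$ exceeds a diffusive fluctuation of size $a$.

**Lemma 1.** *Put $f_T=0$ and $\beta^0_t=P_{(k+1)h-t}f_{k+1}$ for $t\in[kh,(k+1)h)$. Then $e^0_t=\psi_t-\int_0^t\beta^0_s(X_s)\,ds$ satisfies $\bar{\mathbb E}[e^0]_{K\sqrt h}\le Cq\varepsilon$.*

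The field $\beta^0$ still oscillates at scales that shrink with $T$. The next lemma removes all of them at a cost that does not depend on $T$.

**Lemma 2.** *There are fields $\beta_t^i$, determined by $\pi$, such that:*

1. *Each $\beta_t^i$ is bounded by $M$ and is $M\varepsilon^{-5}$-Lipschitz.*
2. *For each $t$, the tuple $(\beta_t^i)_{i\le n}$ lies in a deterministic set of size at most $e^{Cn\varepsilon^2}$.*
3. *The path $e_t=\psi_t-\int_0^t\beta_s(X_s)\,ds$ satisfies $\bar{\mathbb E}[e]_{K\sqrt h}\le Cq\varepsilon$.*

### 5.2. Predicting an Episode from a Few Decision Rules

The whole policy may carry a great deal of information about each seed. A few of its decision rules cannot. The next lemma is a form of the information inequality of Xu & Raginsky (2017).

**Lemma 3.** *Let $t_1,\dots,t_m$ be random times independent of $(W,\eta)$, and let $\mathsf L=(t_j,\beta_{t_j})_{j\le m}$. Let $\widetilde W$ be a copy of $W$ independent of everything else. For bounded measurable functions $F_i$,*

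$$\bar{\mathbb E}\,F_i(\mathsf L,W^i)\le Cm\varepsilon^2+\log\bar{\mathbb E}\,e^{F_i(\mathsf L,\widetilde W^i)} .$$

We call the law on the right *decoupled*.

We now subsample the policy in time, in the manner of Maurey's empirical method (Pisier, 1981). Fix a power of two $\Delta\in[\max(\varepsilon,\sqrt h),1]$ and put $w=\Delta^2$. Divide $[0,1)$ into blocks $J_l=[lw,(l+1)w)$. Draw $\tau_l$ uniformly from $J_l$, independently of each other and of everything else. Define

$$c_t=P_{\tau_{l+1}-t}\,\beta_{\tau_{l+1}}\quad\text{for }t\in J_l,$$

with $c_t=0$ on the last block. The field $c$ uses fewer than $\Delta^{-2}$ decision rules.

Let $u_0$ be the largest power of two not exceeding $K^{-5}$. We call the dyadic intervals of length $u_0$ *windows*. Let $\Gamma$ be the set of points of $\varepsilon^6\mathbb Z^d$ of norm at most $2M+2$. For the left endpoint $s$ of a window and for $y\in\Gamma$, let

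$$Y_t^{s,y}=W_t+y+\int_s^tc_{t'}(Y_{t'}^{s,y})\,dt',\qquad t\ge s .$$

Suppose that $I\in\mathcal I$ lies in the window starting at $s$, and let $\theta\in[\varepsilon^6,2\Delta]$ be a power of two. A *probe of scale $\theta$ on $I$* is an integral

$$\int_I\big[\beta_t(Y_t^{s,y}+x)-\beta_t(Y_t^{s,y}+x')\big]dt,\qquad x,x',y\in\Gamma,\quad|x-x'|\le\theta. \tag{2}$$

When $\theta=\Delta$, we also count as probes the integrals

$$\int_I(\beta_t-c_t)(Y_t^{s,y})\,dt,\qquad y\in\Gamma. \tag{3}$$

Put $\chi_{I,\theta}=\big(\max_S|S|-K\theta\sqrt{|I|}\big)_+$, where $S$ ranges over these probes. The following is Davie's estimate for a trained policy.

**Lemma 4.** *For each such $\theta$ and each dyadic length $u\in[\varepsilon^6,u_0]$, we have $\bar{\mathbb E}\sum_{|I|=u}\chi_{I,\theta}\le C\varepsilon$.*

This estimate takes the place of a Lipschitz condition and gives the main approximation result.

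**Lemma 5.** $\ \bar{\mathbb P}\big(|X_1-Y_1^{0,0}|>\varepsilon^{-2\kappa}\Delta\big)\le\varepsilon^{1-2\kappa}/\Delta$.

### 5.3. Rademacher Complexity

Lemma 5 describes most episodes to accuracy about $\Delta$ using $\Delta^{-2}$ decision rules. With this balance, every level of a chaining argument contributes about $\varepsilon$.

**Lemma 6.** $\ \mathbb E\sup_{\pi\in\Pi}\frac1n\sum_i\eta_iR_i(\pi)\le C\varepsilon^{1-5\kappa}$.

## 6. Bounding External Generalization Error

The external error compares two expectations, so a standard change of measure suffices. Here $M$ is again the constant of Assumption 1.

**Lemma 7.** *If $|b'-b|\le\zeta$, then $|\mathbb ER(\pi)-\mathbb ER'(\pi)|\le2M\zeta/\sigma$ for every $\pi$.*

## 7. Lower Bounds

Let $\Phi$ be the expected supremum over $\Pi$ of the intrinsic error.

**Theorem 2.** *There are examples with $d=M=1$ that have the following properties.*

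- **(a) Rate.** *For all $T$, $\sigma$ and integers $V\le n$, Assumptions 1, 2 and 3(D) hold, and $\Phi\ge\frac12\sqrt{V/n}$.*
- **(b) Noise.** *For $0\le\sigma\le1/(32n)$ and $T$ a multiple of $2n$, these assumptions hold with $V=O(1)$, and $\Phi\ge1/4$.*
- **(c) Terminal reward.** *For all $\sigma$ and $T>n$, these assumptions hold with $V=1$, except that $g$ is discontinuous, and $\Phi\ge1/4$.*
- **(d) Continuous actions.** *For all $\sigma$, $n$ and $T\ge2$, Assumptions 1 and 2 hold with $V=1$, and $\Phi\ge1/4$.*

By (b), a bound uniform in $T$ is impossible if the noise per step is $o(\sqrt h)$. By (d), Assumption 3 cannot be dropped.

## 8. Discussion and Future Work

In a diffusive environment with discrete actions, neither discontinuity nor the number of separately parameterized steps forces a policy to overfit its seeds. The result has limitations. We have not tracked the constant $C$, and it may grow very quickly with $d$ and $M/\sigma$, and hence with the physical duration of an episode. It would be useful to know whether a polynomial dependence on $d$ is possible, and whether $\kappa$ can be removed. We do not claim that the exponent $1/3$ in case (C) is sharp. Finally, the noise must reach every controlled coordinate. Systems with degenerate noise, including the one simulated by Wang et al. (2019), remain open.

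## A. Tools

We use three elementary facts.

**(F1)** If $|f|\le M$, then $P_tf$ is $M/\sqrt t$-Lipschitz, and $|P_t(f-P_\ell f)|\le C\ell/t$.

**(F2)** The $n$-tuples of $M$-Lipschitz paths $[0,1]\to\mathbb R^d$ that start at zero contain a net of size at most $e^{Cn/\alpha}$ that approximates each path uniformly to within $\alpha$.

**(F3)** For finitely many random variables, $\mathbb E\max_jU_j\le\log\sum_j\mathbb Ee^{U_j}$.

We also use two published estimates for *deterministic* fields. Let $B$ be a Brownian motion.

**(F4)** (Davie, 2007, Proposition 2.1 and its scaled form, Corollary 2.6.) If $f_t(x)$ is Borel, real-valued and bounded by one, then for $x\neq0$ and $u\le1$,

$$\mathbb P\Big(\Big|\int_0^u[f_t(B_t+x)-f_t(B_t)]\,dt\Big|\ge\lambda\sqrt u\,|x|\Big)\le2e^{-\lambda^2/C}.$$

**(F5)** Let $c_t(x)$ be measurable, bounded by $M$ and uniformly Lipschitz in $x$. Two solutions of $dY=c_t(Y)\,dt+dB$ that start from $x,x'$ at a time $s\in[0,1]$ satisfy

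$$\mathbb E|Y_1-Y_1'|^p\le C(p,d,M)\,|x-x'|^p\qquad(p\ge1).$$

The constant does not involve the Lipschitz constant of $c$. Mohammed et al. (2015, Proposition 7) bound the $p$-th moment of the derivative of the flow by $C(p,d,M)$ for smooth compactly supported $c$. Integration along a segment, mollification and Fatou's lemma give the stated form.

Finally, Assumption 2 has the following consequence. Write $f^{p,i}$ for the drift that the rule $p\in\Pi_k$ produces in episode $i$.

**(F6)** Let $m_1,\dots,m_n$ be independent random signed measures of total variation at most $2$, and let $v_i\in\{0,\pm1\}^d$. Put $G_i(p)=\int v_i\cdot f^{p,i}\,dm_i$ and $|v|_1=\sum_i|v_i|_1$. For $\lambda>0$,

$$\log\mathbb E\exp\Big(\lambda\sup_{p\in\Pi_k}\sum_i\big(G_i(p)-\mathbb EG_i(p)\big)\Big)\le C\lambda n\varepsilon+C\lambda^2|v|_1 .$$

To prove this, symmetrize and condition on the $m_i$. Take a $1/n$-net for the probability measure proportional to $\sum_i|m_i|\otimes\delta_{z_k^i}$. Passing to the net costs $C$. Massart's finite class lemma then bounds the expected supremum by $C\sqrt{nV\log(2n)}\le Cn\varepsilon$. Since $G_i^2\le C|v_i|_1$, the bounded differences inequality gives the second term.

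## B. Proof of Lemma 1

Let $\mathcal F_t$ be the filtration of all $n$ Brownian motions. We first construct a family $\Psi$ of $n$-tuples $\varphi$ of $M$-Lipschitz paths, with $\log|\Psi|\le CTn\varepsilon^2$. Each member is $\mathcal F_{kh}$-measurable up to time $(k+1)h$.

In case (D), Assumption 2 with $\alpha=1/(2n)$ shows that $\Pi_k$ produces at most $(4n)^V$ action patterns on any $n$ points. List these patterns in order of first appearance in a fixed enumeration of $\Pi_k$, repeating the last one if necessary. A fixed sequence of $T$ list positions then defines an adapted control of the $n$ episodes. Let $\Psi$ consist of the resulting paths. Whatever $\pi$ is, $\psi$ equals one of them.

In case (C), let $\Psi$ be the deterministic net of (F2) with $\alpha=\varepsilon/L$. It has the required size because $L\le T\varepsilon^3$.

For $\varphi\in\Psi$ and $p\in\Pi_{k+1}$, define

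$$D_k^i(\varphi,p)=f^{p,i}\big((W^i+\varphi^i)_{(k+1)h}\big)-\frac1h\int_{kh}^{(k+1)h}P_{(k+1)h-t}f^{p,i}(W_t^i+\varphi_t^i)\,dt,$$

and put $D_{T-1}^i=0$. The conditional mean given $\mathcal F_{kh}$ is the average over $t$ of

$$P_hf^{p,i}(W_{kh}^i+\varphi^i_{(k+1)h})-P_hf^{p,i}(W_{kh}^i+\varphi_t^i).$$

By (F1) its norm is at most $M^2\sqrt h$. Let $\widehat D_k^i$ be $D_k^i$ minus this mean. Given $\mathcal F_{kh}$, the episodes are independent on this step, so (F6) applies to $\widehat D_k$.

Fix a dyadic length $u$. If $u<h$, then $|e^0(I)|\le2Mu\le K\sqrt{hu}$, and there is no excess. Suppose $u\ge h$, and write $k\in I$ when step $k$ is contained in $I$. For the member $\varphi$ that equals or approximates $\psi$,

$$\Big|e^0(I)-h\sum_{k\in I}\widehat D_k(\varphi,\pi_{k+1})\Big|\le C(h+u\sqrt h+u\varepsilon)\le\tfrac K2\sqrt{hu}+Cu\varepsilon .$$

The three errors come from the ends of $I$, the conditional means, and the replacement of $\psi$ by $\varphi$. Consequently

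$$\sum_i\sum_{|I|=u}\big(|e^{0,i}(I)|-K\sqrt{hu}\big)_+\le Cn\varepsilon+h\max_{\varphi,v}U(\varphi,v), \tag{4}$$

where $v=(v_{i,I})$ has entries in $\{0,\pm1\}^d$ and

$$U(\varphi,v)=\sum_I\sum_{k\in I}\sup_p\sum_iv_{i,I}\cdot\widehat D_k^i(\varphi,p)-\frac K{2d}\sqrt{\frac uh}\,|v|_1 .$$

Take $\lambda=\varepsilon+\sqrt{h/u}$ and apply (F6) one step at a time. Since $|v|_1\le nd/u$ and $\lambda\sqrt{u/h}\ge1$,

$$
\log\mathbb Ee^{\lambda U}\le C\lambda Tn\varepsilon+C\lambda^2\frac uh|v|_1-\lambda\frac K{2d}\sqrt{\frac uh}\,|v|_1
\le C\lambda Tn\varepsilon-\Big(\frac K{2d}-C\Big)|v|_1 .
$$

For large $C_0$, the sum over $v$ of the exponential of the last term is

$$(1+2e^{C-K/(2d)})^{nd/u}\le e^{Tn\varepsilon^2}.$$

By (F3) and $\lambda\ge\varepsilon$, we get $\mathbb E\max U\le CTn\varepsilon$. Substitute this into (4), divide by $n$, and sum over the lengths $u$. ∎

## C. Proof of Lemma 2

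**Step 1: smoothing.** Put $\ell=\varepsilon^{10}$. We claim that

$$\bar{\mathbb E}\sum_{|I|=\varepsilon^6}\Big|\int_I(\beta_t^0-P_\ell\beta_t^0)(X_t)\,dt\Big|\le C\varepsilon. \tag{5}$$

Choose signs $v_{i,I}\in\{\pm1\}^d$ for these intervals. For $t\in I\cap[kh,(k+1)h)$ and $x\in\mathbb R^{nd}$, put

$$H_t(x)=\varepsilon\sup_{p\in\Pi_{k+1}}\sum_iv_{i,I}\cdot P_{(k+1)h-t}\big(f^{p,i}-P_\ell f^{p,i}\big)(x_i),$$

with $H_t=0$ on the last step. We have $|H_t|\le Cn$, and each $H_t$ is Lipschitz. Let $t_j=2^{-j}\varepsilon^8$. The interval $[0,t_0]$ contributes at most $Ct_0$ to (5), so it suffices to prove

$$\mathbb E\sup_{\varphi,v}\int_{t_0}^1H_t(W_t+\varphi_t)\,dt\le Cn\varepsilon^2. \tag{6}$$

Here $W=(W^1,\dots,W^n)$, and $\varphi$ ranges over *all* $n$-tuples of $M$-Lipschitz paths that start at zero.

Using the heat semigroup on $\mathbb R^{nd}$, define

$$U_j(t,x)=\log P_{t_j}e^{H_t}(x),\qquad S_j(\varphi,v)=\int_{t_0}^1U_j(t,W_{t-t_j}+\varphi_t)\,dt .$$

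By continuity and bounded convergence, $S_j$ tends to the integral in (6) for every $\varphi$ and $v$. By (F6) with $\lambda=\varepsilon$, and by (F1),

$$U_0\le Cn\varepsilon^2+Cn\varepsilon\ell/t_0\le Cn\varepsilon^2 .$$

This is the only scale at which we pay for the supremum over decision rules.

Fix $\varphi,v,j$, and let $Q_t$ be the integrand of $S_{j+1}-S_j$. It is $\mathcal F_{t-t_{j+1}}$-measurable, and the semigroup property gives $\mathbb E[e^{Q_t}\mid\mathcal F_{t-2t_{j+1}}]=1$. Hence the sum of $Q_t$ along an arithmetic progression of step $t_{j+1}$ has exponential moment one. Averaging over the offset of the progression and applying Jensen's inequality gives

$$\mathbb E\exp\big((S_{j+1}-S_j)/t_{j+1}\big)\le1. \tag{7}$$

Next, $\sqrt{t_j}\,\nabla U_j(t,x)$ is the mean of a standard Gaussian vector $G$ after tilting by $e^{H_t(x+\sqrt{t_j}G)}$. The tilted law has relative entropy at most $Cn$. A law with relative entropy $E$ with respect to the standard Gaussian has mean of norm at most $\sqrt{2E}$. Thus $|\nabla U_j|\le C\sqrt{n/t_j}$. Moving each path by at most $\alpha$ therefore changes $S_{j+1}-S_j$ by at most $Cn\alpha/\sqrt{t_j}$.

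Apply (F2), (F3) and (7) with $\alpha=t_j^{3/4}$. There are $2^{nd\varepsilon^{-6}}$ choices of $v$, so

$$\mathbb E\sup_{\varphi,v}(S_{j+1}-S_j)_+\le Cn\big(t_j^{1/4}+t_j\varepsilon^{-6}\big).$$

The sum over $j\ge0$ is at most $Cn\varepsilon^2$. This proves (6), and hence (5).

**Step 2: finitely many choices.** For each $k$, let $\mu$ be the average over $i$ of the uniform law on the ball of radius $2/\varepsilon$ about $W_0^i$, paired with $z_k^i$. Take a net of $\Pi_k$ for $\mu$ with $\alpha=\varepsilon^{6d+1}/n$. Since $1/\varepsilon\le C\sqrt n$, it has at most $e^{Cn\varepsilon^2}$ elements.

Define $\beta$ as $P_\ell\beta^0$ with each $\pi_k$ replaced by a nearest point of the net. Property 2 is immediate, and property 1 follows from (F1).

The Gaussian kernels involved have variance in $[\ell,2]$. Their densities are at most $\varepsilon^{-5d}$, and they put mass at most $C\varepsilon$ beyond distance $1/\varepsilon$. For $|x-W_0^i|\le1/\varepsilon$, we therefore have

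$$|\beta_t^i(x)-P_\ell\beta_t^{0,i}(x)|\le C\varepsilon^{-5d}\,n\varepsilon^{-d}\alpha+C\varepsilon\le C\varepsilon .$$

Because $|X-W|\le M$, the path $X^i$ leaves this ball with probability at most $C\varepsilon$. Together with (5), this gives

$$\bar{\mathbb E}\sum_{|I|=\varepsilon^6}|(e-e^0)(I)|\le C\varepsilon .$$

The same bound holds at every larger length by the triangle inequality. Lemma 1 now gives property 3. ∎

## D. Proof of Lemma 3

Condition on the times. By Lemma 2, the list $\mathsf L$ has at most $e^{Cmn\varepsilon^2}$ possible values. For each fixed value $l$, independence of the $W^i$ shows that

$$\sum_i\big[F_i(l,W^i)-\log\mathbb Ee^{F_i(l,\widetilde W^i)}\big]$$

has exponential moment one. By (F3), its expected maximum over $l$ is at most $Cmn\varepsilon^2$. Evaluate at $l=\mathsf L$, divide by $n$, and apply Jensen's inequality to the logarithm. ∎

## E. Proof of Lemma 4

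Every probe has norm at most $2Mu$, so we may assume that $\theta<\sqrt u$.

**Step 1: the decoupled law.** In this step, drive $Y$ by $\widetilde W$. Let $\mathcal G_t$ be generated by $\beta$, by $\widetilde W$ up to time $t$, and by those $\tau_l$ that $c$ uses before time $t$. A probe $S$ on $I=[a,a+u]$ is $\mathcal G_{a+u}$-measurable. We claim that

$$\mathbb P\big(|S|>\lambda\theta\sqrt u\mid\mathcal G_a\big)\le Ce^{-\lambda^2/C}. \tag{8}$$

Given $\mathcal G_a$ and all the $\tau_l$, Girsanov's theorem shows that the law of $Y$ on $I$ has a density with respect to Brownian motion started at $Y_a$. The second moment of this density is at most $e^{M^2}$. By Cauchy–Schwarz, and by Jensen's inequality for the remaining $\tau_l$, it suffices to prove (8) with $Y$ replaced by a Brownian motion $B$ independent of those $\tau_l$.

For a probe of type (2), this is (F4) applied to each coordinate.

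For a probe of type (3), we have $w<u$, so $I$ is a union of blocks. Up to an error of $2Mw$, the probe is the sum, over consecutive blocks in $I$, of

$$\int_{J_{l+1}}\beta_t(B_t)\,dt-\int_{J_l}c_t(B_t)\,dt .$$

Given the past at time $lw$, both integrals have mean $\int_{J_{l+1}}P_{t-lw}\beta_t(B_{lw})\,dt$. Their difference is at most $2Mw$ in norm and is known at time $(l+2)w$. Azuma's inequality, applied separately to even and odd $l$, gives a sub-Gaussian tail at scale $C\sqrt{wu}=C\Delta\sqrt u$. This proves (8).

**Step 2: return to the trained policy.** In every interval $I$ of length $u$, draw $N=\lceil u/\theta^2\rceil$ further independent uniform times. For a probe $S$, let $\widehat S$ be $u$ times the average of its integrand at these times. Taking maxima over the probes on $I$, put

$$
G_I=\Big(\frac{\max|S|}{\theta\sqrt u}-\frac K3\Big)_+,\quad
G_I'=\Big(\frac{\max|S-\widehat S|}{\theta\sqrt u}-\frac K3\Big)_+,\quad
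\widehat G_I=\Big(\frac{\max|\widehat S|}{\theta\sqrt u}-\frac{2K}3\Big)_+ .
$$

There are at most $\varepsilon^{-C}$ probes on $I$. By (8) and a union bound, under the decoupled law,

$$\mathbb P(G_I>\lambda\mid\mathcal G_a)\le\varepsilon^8e^{-\lambda^2/C}\qquad(\lambda\ge0).$$

By Hoeffding's inequality, $G'_I$ has the same tail under either law, conditionally on everything except the new times. Each of these tails implies that the corresponding conditional mean of $e^{G^2/(2C)}$ is at most $1+\varepsilon^8$.

We have $\widehat G_I^2\le2G_I^2+2G_I'^2$. Integrate first over the new times, and then along the filtration $\mathcal G$. Under the decoupled law this gives

$$\mathbb E\exp\Big(\sum_I\widehat G_I^2/(4C)\Big)\le(1+\varepsilon^8)^{2/u}\le e^{2\varepsilon^2}.$$

The variables $\widehat G_I$ depend on $\beta$ only at the new times and at the $\tau_l$. There are at most $N/u+1/w\le6/\theta^2$ such times. Lemma 3 therefore gives, under the original law,

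$$\bar{\mathbb E}\sum_I\widehat G_I^2\le C\varepsilon^2/\theta^2 .$$

Finally, $\chi_{I,\theta}\le\theta\sqrt u\,(\widehat G_I+G_I')$. Cauchy–Schwarz over the $1/u$ intervals yields

$$\bar{\mathbb E}\sum_I\chi_{I,\theta}\le C\varepsilon+C\theta u^{-1/2}\varepsilon^8\le C\varepsilon. \qquad∎$$

## F. Proof of Lemma 5

The dyadic telescoping below follows Davie (2007). The comparison with a flow follows an idea of Shaposhnikov (2016).

For $I\in\mathcal I$ with $|I|\le u_0$, put

$$\chi_I=\big(|e(I)|-K\sqrt{h|I|}\big)_++\sum_\theta\chi_{I,\theta}+C_1\varepsilon|I|,$$

where $C_1$ is a large constant. Lemmas 2 and 4 give $\bar{\mathbb E}\sum_I\chi_I\le Cq^2\varepsilon$. By Markov's inequality,

$$\sum_I\chi_I\le\Delta/K^2 \tag{9}$$

outside an event of probability at most $CK^4\varepsilon/\Delta$.

**Step 1: one window.** Assume (9), and fix the window starting at $s$. Let $y\in\Gamma$ be nearest to $\psi_s$. Put $Y=Y^{s,y}$ and $Z=X-Y$. Then $|Z_s|\le C\varepsilon^6$, and $Z$ is $2M$-Lipschitz. We show that $|Z|\le3\Delta$ on the window.

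Write $A_I(x)=\int_I\beta_t(Y_t+x)\,dt$. For $|x|,|x'|\le2M+1$, we have

$$|A_I(x)-A_I(x')|\le2K\sqrt{|I|}\,|x-x'|+\chi_I\big(1+|x-x'|/\Delta\big). \tag{10}$$

To see this, first let $|x-x'|\le\Delta$. Round both points to $\Gamma$ and use the smallest admissible scale, which satisfies $\theta\le2|x-x'|+C\varepsilon^6$. The rounding errors total at most $C\varepsilon|I|+CK\varepsilon^6\sqrt{|I|}\le C_1\varepsilon|I|$. This gives the bound $2K\sqrt{|I|}\,|x-x'|+\chi_I$. In general, divide the segment from $x$ to $x'$ into $\lceil|x-x'|/\Delta\rceil$ equal pieces.

The increment of $Z$ is

$$Z(I)=\Big[e(I)+\int_I(\beta_t-c_t)(Y_t)\,dt\Big]+\int_I\beta_t(Y_t+Z_t)\,dt-A_I(0).$$

Since $\sqrt h\le\Delta$, the bracket has norm at most $2K\Delta\sqrt{|I|}+\chi_I$.

In the remaining integral, freeze $Z$ at the left end of each interval of length $\varepsilon^6$. The error is at most $2M^2\varepsilon|I|\le\chi_I$. The frozen integral telescopes to

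$$A_I(Z_{\mathrm{left}(I)})+\sum_{I'\subseteq I,\ |I'|>\varepsilon^6}\big[A_{I'_+}(Z_{\mathrm{mid}(I')})-A_{I'_+}(Z_{\mathrm{left}(I')})\big],$$

where $I'_+$ is the right half of $I'$. Put $m=\Delta+\sup|Z|$, with the supremum over the window. Applying (10) to each term gives

$$|Z(I)|\le2Km\sqrt{|I|}+\sum_{I'\subseteq I}\Big(2K\sqrt{|I'|}\,|Z(I')|+\frac{4m}\Delta\chi_{I'}\Big). \tag{11}$$

Let $\Sigma=\sum_I\sqrt{|I|}\,|Z(I)|$, summed over the intervals of $\mathcal I$ in the window. Multiply (11) by $\sqrt{|I|}$ and sum. We have $\sum_I|I|\le7qu_0$ and $\sum_{I\supseteq I'}\sqrt{|I|}\le4\sqrt{u_0}$, so (9) gives

$$\Sigma\le14Kq\,u_0m+4\sqrt{u_0}\,\big(2K\Sigma+4m/K^2\big).$$

Since $u_0\le K^{-5}$ and $K\ge\max(7q,200)$, it follows that $\Sigma\le3mK^{-3}$. Substituting into (11) gives $|Z(I)|\le3mK^{-3/2}$ for every $I$.

An initial segment of the window is a union of at most $7q$ intervals of $\mathcal I$ and a remainder shorter than $\varepsilon^6$. Hence

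$$\sup|Z|\le C\varepsilon^6+21q\,mK^{-3/2}\le\Delta+m/2 .$$

Therefore $m\le4\Delta$, and $\sup|Z|\le3\Delta$.

**Step 2: joining the windows.** Consider the event that, for all left endpoints $s>0$ of windows and all $y,y'\in\Gamma$,

$$|Y_1^{s,y}-Y_1^{s-u_0,y'}|\le\varepsilon^{-\kappa}\,|Y_s^{s,y}-Y_s^{s-u_0,y'}|. \tag{12}$$

Under the decoupled law, condition on $c$ and on the noise up to time $s$. By (F5), each inequality fails with probability at most $C(p,d,M)\varepsilon^{\kappa p}$. There are at most $\varepsilon^{-C}$ inequalities. For a large fixed $p$, the total failure probability is at most $\varepsilon^2$.

The event depends on $\beta$ only at the $\tau_l$. Lemma 3, applied to the indicator of failure, bounds its probability under the original law by $C\varepsilon^2/\Delta^2\le C\varepsilon/\Delta$.

Suppose that (9) and (12) both hold. The reference paths chosen in Step 1 for consecutive windows differ by at most $4\Delta$ at the common endpoint. At time one they differ by at most $4\Delta\varepsilon^{-\kappa}$. The first reference path is $Y^{0,0}$, and the last ends within $3\Delta$ of $X_1$. Thus

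$$|X_1-Y_1^{0,0}|\le4\Delta\varepsilon^{-\kappa}/u_0\le8K^5\varepsilon^{-\kappa}\Delta\le\varepsilon^{-2\kappa}\Delta .$$

The total failure probability is at most $CK^4\varepsilon/\Delta\le\varepsilon^{1-2\kappa}/\Delta$. ∎

## G. Proof of Lemma 6

It suffices to bound $\bar{\mathbb E}\,\eta_iR_i(\pi)$ for an arbitrary measurable choice $\pi=\pi(W,\eta)$. Let $R=(R_i(\pi))_{i\le n}$.

Put $\Delta_j=2^{-j}$, and let $J$ be the largest integer with $\Delta_J\ge\max(\varepsilon,\sqrt h)$. For $1\le j\le J$, let $R^j$ be the vector of returns obtained by replacing $X_1$ with the point $Y_1^{0,0}$ constructed at accuracy $\Delta_j$. Put $R^0=0$. If $\sqrt h>\varepsilon$, which can happen only in case (D), add a final level $R^{J+1}=R$.

Given $W$ and all the sampled times, the tuple $(R^0,\dots,R^j)$ lies in a set of size at most $\exp(Cn\varepsilon^24^j)$ that does not depend on $\eta$. For $j\le J$ this follows from Lemma 2. For the extra level it follows from $\log|\Psi|\le CTn\varepsilon^2$ and $T\le4^{J+1}$.

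Let $\Lambda=C\varepsilon^{-2\kappa}$. Call level $j$ *bad* for episode $i$ if $|R_i-R_i^j|>\Lambda\Delta_j$. By Lemma 5, this has $\bar{\mathbb P}$-probability at most $\Lambda\varepsilon/\Delta_j$. Level zero and the extra level are never bad.

Define $\widehat R^0=0$ and

$$\widehat R^j=\widehat R^{j-1}+\operatorname{clip}_{3\Lambda\Delta_j}\big(R^j-\widehat R^{j-1}\big),$$

where $\operatorname{clip}_a$ truncates each coordinate to $[-a,a]$. Let $\widehat R$ be the last of these vectors. By Massart's lemma,

$$\bar{\mathbb E}\,\eta_i(\widehat R_i^j-\widehat R_i^{j-1})\le3\Lambda\Delta_j\sqrt{2C\varepsilon^24^j}\le C\Lambda\varepsilon .$$

There are at most $q+1$ such increments.

As long as no level has been bad for episode $i$, no clipping occurs and $\widehat R_i^j=R_i^j$. If no level is bad, then $|R_i-\widehat R_i|\le\Lambda\varepsilon$. If the first bad level is $j$, then $|R_i-\widehat R_i^{j-1}|\le2\Lambda\Delta_j$, and the remaining increments total at most $6\Lambda\Delta_j$. Hence

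$$\bar{\mathbb E}|R_i-\widehat R_i|\le\Lambda\varepsilon+\sum_{j=1}^J8\Lambda\Delta_j\cdot\frac{\Lambda\varepsilon}{\Delta_j}\le Cq\Lambda^2\varepsilon .$$

Altogether, $\bar{\mathbb E}\,\eta_iR_i\le Cq\Lambda^2\varepsilon\le C\varepsilon^{1-5\kappa}$. ∎

## H. Proof of Lemma 7

Given $(s_0,z)$, the training and test transitions are Gaussian with covariance $\sigma^2hI$, and their means differ by at most $h\zeta$. By the chain rule, the relative entropy of the two trajectory laws is at most $\zeta^2/(2\sigma^2)$. Pinsker's inequality bounds their total variation distance by $\zeta/(2\sigma)$. The return takes values in $[-2M,2M]$, which gives the claim. ∎

## I. Proof of Theorem 1

Lemma 6 holds for every value of the conditioned variables $(s_0^i,z^i)$, so it also holds unconditionally. Apply it with $\kappa/5$ in place of $\kappa$. Symmetrization and McDiarmid's inequality, applied to both signs of the deviation, bound the intrinsic error uniformly over $\Pi$ by

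$$C\varepsilon^{1-\kappa}+C\sqrt{\log(2/\delta)/n}$$

with probability at least $1-\delta$. Combine this with (1) and Lemma 7. ∎

## J. Proof of Theorem 2

In each example, $z$ contains independent random signs that multiply the rewards but affect neither the actions nor the states. Every policy therefore has expected return zero, and it suffices to find one with a large training return. Quantities that are not specified are zero.

**(a)** Let $z=(j,y)$ be uniform on $\{1,\dots,V\}\times\{\pm1\}$ and constant in time. Let $r=ya$, and let $\Pi_k$ consist of the $2^V$ maps $j\mapsto a\in\{\pm1\}$. The best training return is $\frac1n\sum_j|S_j|$, where $S_j=\sum_{i:j_i=j}y_i$. We have $\mathbb ES_j^2=n/V$ and $\mathbb ES_j^4\le4(n/V)^2$. Hölder's inequality gives $\mathbb E|S_j|\ge\frac12\sqrt{n/V}$.

**(b)** Let $z=y$ be one random sign, and let $b=a\in\{-1,0,1\}$ and $r=ya$. Let $s_0$ be uniform on $[0,1/(8n)]$. A decision rule plays one action on an interval with rational or infinite endpoints, and another action outside it. This class has $V=O(1)$.

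Almost surely the $n$ training states are distinct at every step, whatever actions are played. During the first half of the episode, isolate each training state in turn and push it in direction $y_i$ for time $1/(2n)$, playing zero elsewhere. During the second half, play $1$ if $s>0$ and $-1$ otherwise.

By Kolmogorov's inequality, the accumulated noise of an episode stays within $1/(8n)$ with probability at least $15/16$. In that case its state has sign $y_i$ throughout the second half, and its return is at least $1/2$. Otherwise its return is at least $-1/2$. Hence $\Phi\ge7/16$.

**(c)** Use constant decision rules with $a\in\{0,1\}$, and let $b=2^{-k}a$ at step $k$. Let $z$ contain independent signs $(y_j)_{j\in\mathbb Z}$, and put $g=y_{\lfloor2^Ts/h\rfloor}$. In each episode, the $2^T$ action sequences end in different cells. Each sequence therefore earns $1$ on all $n$ episodes with probability $2^{-n}$, independently of the other sequences. For $T>n$, some sequence does so with probability at least $1-e^{-2}$.

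**(d)** Use constant decision rules with rational $a\in[0,1]$, and let $b=a$. Put $N=2^nT$. At each step $k\ge1$, let $r=y_{k,\lfloor Ns/h\rfloor}$, where the $y_{k,j}$ are independent signs. At step $k-1$, the actions $0,1/N,\dots,1$ send each episode to different cells. Except with probability $e^{-T}$, one of them earns $r=1$ at step $k$ on all $n$ episodes. With probability at least $1-Te^{-T}>1/2$, some policy thus has training return $1-h\ge1/2$. ∎
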